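# A SHORT PROOF, FROM BROUWER'S THEOREM, OF THE EXCEPTIONAL FAMILY ALTERNATIVE FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be an unbounded closed convex subset of a real Hilbert space, and let $f=I-T$, where $T$ is a $k$-set contraction with $0\le k<1$. Isac and Cojocaru proved that the variational inequality defined by $f$ and $\Omega$ has a solution or $f$ has an exceptional family of elements. We give a short self-contained proof whose only fixed point input is Brouwer's theorem. That theorem is applied on a polytope to which one point is added at each step. The proof needs no $(0,k)$-epi mappings, no degree, no compact invariant set and no form of Schauder's theorem.

*2020 Mathematics Subject Classification.* 47J20, 47H08, 47H10.

*Key words and phrases.* Variational inequality, exceptional family of elements, $k$-set contraction, Brouwer's theorem.

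## 1. Introduction

A variational inequality on an unbounded set may fail to have a solution, and exceptional families of elements describe how this happens. They were studied for complementarity problems in [8], for finite-dimensional variational inequalities in [20], and for completely continuous fields in Hilbert spaces in [10]. Isac and Cojocaru [9, Theorem 4.2] extended the alternative between a solution and an exceptional family to $k$-set fields with $k<1$. Their proof quotes the normalization and homotopy properties of the $(0,k)$-epi mappings of Tarafdar and Thompson [19].

Their theorem is an alternative of Leray–Schauder type (see [15]), and it is known that such alternatives do not require homotopy arguments ([17], [18], [2]). The simplest earlier route that we know has four steps when traced back to Brouwer's theorem.

1. Show that taking the convex hull does not increase the measure of noncompactness ([5]).
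2. For a set contraction of a ball into itself, construct a non-empty compact convex invariant set, as the intersection of a nested sequence or by a minimality argument ([5], [16], [6]).
3. Prove Schauder's theorem on that set, using finite $\varepsilon$-nets, finite-dimensional approximations, Brouwer's theorem and a passage to the limit ([6]).
4. Pass from fixed points to the alternative by the radial retraction ([17]).

Steps 1–3 prove Darbo's fixed point theorem. Quoting that theorem would only conceal the work, since in a Hilbert space it is equivalent to the alternative (Section 5).

Our contribution is to replace steps 2 and 3 by one recursion, which is about as long as either of them alone. For a self-mapping $F$ we choose $x_n$ to be a point of
$$\operatorname{co}\{a,F(x_0),\dots,F(x_{n-1})\}$$
which is the point of this polytope nearest to $F(x_n)$. Because $x_n$ lies in the polytope, the sequence is relatively compact. Because it is the nearest point, every cluster point is fixed. Steps 1 and 4 are classical and short, and we write them out in full.

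The recursion has several antecedents. Applying Brouwer's theorem to a mapping followed by a projection is the standard way to solve finite-dimensional variational inequalities ([11, Chapter I]; see also [7]). Solving a restricted problem and then enlarging it by the response to its solution is the principle of simplicial decomposition [12] and of the double oracle algorithm for games [13]. Convergence of the latter is proved in [1] for strategy sets that are assumed compact. Testing compactness on a countable set contained in the convex hull of its image and one further point is an idea of Mönch [14]; see also [4]. We have not found these ideas combined as they are here.

## 2. Preliminaries

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, $\operatorname{co}A$ is the convex hull of $A$, and $B_r=\{x\in H\mid \|x\|\le r\}$ for $r>0$. We quote the following result.

**Theorem 2.1** (Brouwer [3]). *A continuous mapping of a non-empty compact convex subset of a finite-dimensional normed space into itself has a fixed point.*

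Let $K\subset H$ be non-empty, closed and convex. We write $P_K(x)$ for the unique point of $K$ nearest to $x$. The normal cone of $K$ at $y\in K$ is
$$N_K(y)=\{\zeta\in H\mid \langle\zeta,z-y\rangle\le0\text{ for all }z\in K\}.$$
If $y=P_K(x)$ and $z\in K$, then $t\mapsto\|x-y-t(z-y)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Its derivative there is non-negative, which gives
$$x-P_K(x)\in N_K(P_K(x)).\tag{2.1}$$
Adding two instances of (2.1) yields
$$\|P_K(x)-P_K(x')\|^2\le\langle x-x',P_K(x)-P_K(x')\rangle,$$
so $P_K$ is nonexpansive. The projection onto $B_r$ is the radial retraction:
$$z=\mu P_{B_r}(z),\qquad\text{where }\mu=\max\{1,\|z\|/r\}.\tag{2.2}$$

For a non-empty closed convex set $\Omega\subset H$ and a mapping $f\colon H\to H$, the problem $\mathrm{VI}(\Omega,f)$ asks for $x_*\in\Omega$ with $\langle f(x_*),x-x_*\rangle\ge0$ for all $x\in\Omega$. In other words, it asks for
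$$x_*\in\Omega\quad\text{with}\quad -f(x_*)\in N_\Omega(x_*).\tag{2.3}$$

The *Kuratowski measure of noncompactness* $\alpha(A)$ of a bounded set $A$ is the infimum of the numbers $d>0$ such that $A$ is a finite union of sets of diameter at most $d$. Directly from the definition, $\alpha$ is monotone, is unchanged when a point is added, and is not increased by a nonexpansive mapping. If $\alpha(A)=0$, then $A$ is totally bounded, so every sequence in $A$ has a subsequence converging in $H$.

A continuous mapping $T$ is a *$k$-set contraction* if, for every bounded subset $A$ of its domain, $T(A)$ is bounded and $\alpha(T(A))\le k\alpha(A)$. A *$k$-set field* is a mapping $f=I-T$, where $T\colon H\to H$ is a $k$-set contraction and $0\le k<1$.

We need one more property of $\alpha$, and we include its usual proof.

**Proposition 2.2** (Darbo [5]). *If $A\subset H$ is non-empty and bounded, then $\alpha(\operatorname{co}A)\le\alpha(A)$.*

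*Proof.* Let $A\subset B_M$ be the union of non-empty sets $A_1,\dots,A_p$ of diameter at most $d$. Each $\operatorname{co}A_i$ also has diameter at most $d$, because a difference of two of its points is a convex combination of differences of points of $A_i$.

For each $x\in\operatorname{co}A$, group terms to obtain a convex combination $x=\sum_{i=1}^p\lambda_ic_i$ with $c_i\in\operatorname{co}A_i$. Given an integer $N\ge1$, sort the points $x$ into finitely many classes according to $(\lfloor N\lambda_1\rfloor,\dots,\lfloor N\lambda_p\rfloor)$. Two points $x,x'$ of the same class satisfy
$$\|x-x'\|\le\sum_i\lambda_i\|c_i-c_i'\|+\sum_i|\lambda_i-\lambda_i'|\,\|c_i'\|\le d+\frac{pM}{N}.$$
Let $N\to\infty$, and then take the infimum over $d$. $\square$

## 3. Growing polytopes

The next statement is Darbo's theorem [5] for Hilbert spaces. The simplification lies in its proof.

**Theorem 3.1.** *Let $C\subset H$ be non-empty, bounded, closed and convex, and let $F\colon C\to C$ be a $k$-set contraction with $0\le k<1$. Then $F$ has a fixed point.*

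*Proof.* Fix $a\in C$. For $n=0,1,2,\dots$ in turn, put
$$K_n=\operatorname{co}\bigl(\{a\}\cup\{F(x_m)\mid 0\le m<n\}\bigr)\subset C,$$
and use Brouwer's theorem to choose $x_n\in K_n$ with $x_n=P_{K_n}(F(x_n))$. For $m<n$ the point $F(x_m)$ lies in $K_n$, and $x_n$ is the point of $K_n$ nearest to $F(x_n)$. Hence
$$\|F(x_n)-x_n\|\le\|F(x_n)-F(x_m)\|\qquad(m<n).\tag{3.1}$$

The bounded set $X=\{x_0,x_1,\dots\}$ is contained in $\operatorname{co}(\{a\}\cup F(X))$. By Proposition 2.2,
$$\alpha(X)\le\alpha(F(X))\le k\alpha(X).\tag{3.2}$$
Thus $\alpha(X)=0$, and a subsequence $(x_{n_j})$ converges to some $x\in C$. Take $m=n_j$ and $n=n_{j+1}$ in (3.1) and let $j\to\infty$. Since $F$ is continuous, we obtain $\|F(x)-x\|\le\|F(x)-F(x)\|=0$. $\square$

## 4. Exceptional families and the alternative theorem

**Definition 4.1** ([10], [9]). A family $\{x_r\}_{r>0}\subset H$ is an *exceptional family of elements* for $f=I-T$ with respect to $\Omega$ if

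(a) $\|x_r\|\to\infty$ as $r\to\infty$, and

(b) for each $r>0$ there is a number $\mu_r>1$ such that
$$\mu_rx_r\in\Omega\quad\text{and}\quad T(x_r)-\mu_rx_r\in N_\Omega(\mu_rx_r).\tag{4.1}$$

We can now prove the main theorem of [9].

**Theorem 4.2.** *Let $H$ be a real Hilbert space, let $\Omega\subset H$ be an unbounded closed convex set, and let $f=I-T$ be a $k$-set field on $H$, where $0\le k<1$. Then at least one of the following holds:*

(a) *the problem $\mathrm{VI}(\Omega,f)$ has a solution;*

(b) *$f$ has an exceptional family of elements with respect to $\Omega$.*

*Proof.* Suppose that (a) fails, and fix $r>0$. Projections are nonexpansive, so $P_{B_r}\circ P_\Omega\circ T$ is a $k$-set contraction of $B_r$ into itself. By Theorem 3.1 it has a fixed point $x_r$.

Put $z=P_\Omega(T(x_r))$. Then $x_r=P_{B_r}(z)$, so (2.2) gives $z=\mu_rx_r$ with $\mu_r=\max\{1,\|z\|/r\}$. We have $z\in\Omega$, and $T(x_r)-z\in N_\Omega(z)$ by (2.1). This is (4.1).

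If $\mu_r=1$, then (4.1) is (2.3) with $x_*=x_r$, contrary to our assumption. Hence $\mu_r=\|z\|/r>1$, and so $\|x_r\|=r$. Therefore $\{x_r\}_{r>0}$ is an exceptional family. $\square$

**Remark 4.3.** The constant $k$ was used only to deduce $\alpha(X)=0$ from the first inequality in (3.2), and $X$ is countable. The same proof therefore works for any continuous $T\colon H\to H$ that maps bounded sets to bounded sets and satisfies $\alpha(T(A))<\alpha(A)$ for every bounded countable $A$ with $\alpha(A)>0$. This covers the condensing mappings for $\alpha$ (compare [16], [4]).

## 5. Fields without exceptional family and the converse implication

This section is not needed for the proof above. It shows that the use of Brouwer's theorem matches the strength of the result.

**Proposition 5.1.** *If $T\colon H\to H$ has bounded range, then $I-T$ has no exceptional family of elements with respect to $\Omega=H$.*

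*Proof.* Every normal cone of $H$ is $\{0\}$. Thus (4.1) gives $\|x_r\|\le\mu_r\|x_r\|=\|T(x_r)\|$, and $\|x_r\|$ cannot tend to infinity. $\square$

**Remark 5.2.** Theorem 4.2 implies Theorem 3.1. Indeed, let $C$ and $F$ be as in Theorem 3.1, where we may assume $H\ne\{0\}$. Then $T=F\circ P_C$ is a $k$-set contraction on $H$ with range in $C$. By Proposition 5.1 and Theorem 4.2, the problem $\mathrm{VI}(H,I-T)$ has a solution $x$. This means that $x=F(P_C(x))$, so $x\in C$ and $x=F(x)$.

When $H$ is finite-dimensional, every continuous $F\colon C\to C$ is a $0$-set contraction, and we recover Brouwer's theorem.

**Comments.** By Remark 5.2, any proof of the alternative also yields Brouwer's theorem, and Darbo's theorem in Hilbert spaces. The proof given here quotes only the first of these. Everything else follows from the elementary properties of projections, the convex hull estimate, and the two inequalities (3.1) and (3.2) for a single sequence.
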